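# A Dichotomy for Discriminative Learning of Max-Sum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-sum classifier labels a set of objects by maximizing a weighted sum of local quality functions. Discriminative learning asks for weights under which every training labeling is the unique maximizer. This task is known to be tractable for several classes of classifiers and NP-hard in general. We determine its complexity for every class specified by finitely many rational-valued quality functions and by the label patterns that training labelings may show on them. The neighbourhood structure is arbitrary. Only two cases occur. Either the linear programming relaxation certifies every optimal training labeling, and learning reduces to one linear program of polynomial size, or learning is NP-hard already for two parameters and one example. A finite system of linear inequalities tells the cases apart. The first case includes classes with NP-hard inference. For pairwise classifiers with arbitrary unary functions, it consists exactly of the classes that are supermodular on mutually repelling blocks of errors. For classes containing the Hamming loss, the same boundary decides whether the structured SVM objective can be approximated within a polynomial factor.

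**Keywords:** max-sum classifier, linear programming relaxation, valued constraint satisfaction, support vector machines, complexity dichotomy

## 1. Introduction

Let $\mathcal T$ be a finite set of *objects* and $\mathcal Y$ a finite set of at least two *labels*. A *max-sum problem* asks for a labeling $\mathbf z\in\mathcal Y^{\mathcal T}$ maximizing

$$F(\mathbf z)=\sum_e\lambda_e f_e(\mathbf z_e).\tag{1}$$

Each term $e$ has a rational coefficient $\lambda_e\ge0$ and a *quality function* $f_e$, which is applied to the labels $\mathbf z_e$ of a tuple of objects. A *max-sum classifier* with parameters $\mathbf w\in\mathbb Q^d_{\ge0}$ turns an observation into $d$ functions $F_1,\dots,F_d$ of the form (1) and returns a maximizer of

$$F(\mathbf z;\mathbf w)=\sum_{k=1}^d w_kF_k(\mathbf z).$$

A parameter of unrestricted sign is represented by two weights, attached to $f$ and $-f$. Learning means choosing $\mathbf w$ so that the classifier reproduces given training labelings.

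This article asks for which classes of classifiers learning is possible in polynomial time. The question differs from the corresponding one for inference, because the learner is shown the labelings that are to be optimal. Graph colouring is hard, for example, while the optimality of a given proper colouring is evident. We therefore describe a class by its quality functions together with the local patterns allowed in the training labelings. Allowing all patterns is a special case.

### 1.1 Existing Results on Learning Max-Sum Classifiers

The structured perceptron (Collins, 2002) and structured SVMs (Taskar et al., 2004; Tsochantaridis et al., 2005) apply when inference, or its loss-augmented version, is tractable. Franc and Savchynskyy (2008) sought learnable classes with an arbitrary neighbourhood structure. They gave algorithms for supermodular classifiers and for classifiers with a *strictly trivial equivalent*. In the second case the learner searches jointly for the weights and for dual variables of the linear programming (LP) relaxation, and needs no max-sum solver. For general classifiers they proposed an approximate SVM algorithm without an a priori guarantee of precision.

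Learning with relaxations was analysed further by Kulesza and Pereira (2007), Finley and Joachims (2008) and Meshi et al. (2019). Sontag et al. (2010) proved that learning general pairwise classifiers is NP-hard, and gave a tractable method for sufficiently rich input distributions. These results leave open whether some class can be learned efficiently although the LP relaxation fails on it.

Learning is also a form of inverse optimization. Bulut and Ralphs (2021) proved a decision version of inverse integer programming to be coNP-complete. Schulz (2009) showed that optimization, verification of optimality and inverse optimization are equivalent for 0/1 programs. That equivalence uses arbitrary objectives and arbitrary candidate solutions, and a restricted class provides neither.

The closest earlier result is the dichotomy for inference of Thapper and Živný (2016), which builds on Kolmogorov et al. (2015). For a finite set of quality functions, either the LP relaxation solves every problem (1), or solving these problems is NP-hard. We use this theorem, applied to auxiliary functions on a different set of labels.

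### 1.2 Contributions

- We prove a dichotomy for verifying that a given labeling is optimal (Theorem 1). For every class, either the LP relaxation decides this question or it is coNP-complete. The criterion, which we call *symmetrizability*, is the solvability of a finite system of linear inequalities.

- We classify learning from a consistent training set (Theorem 3). Symmetrizable classes are learned by one linear program. All other classes are NP-hard to learn, even with two parameters and one example. Thus, unless P = NP, searching for trivial equivalents succeeds on every class on which any polynomial-time method succeeds.

- We make the criterion explicit for pairwise classifiers with arbitrary unary functions (Theorem 2).

- We classify approximate learning from an inconsistent training set, for classes containing the Hamming loss (Theorem 4). On examples with at most $n$ objects, the SVM objective can either be approximated within a factor $O(n)$, or it is NP-hard to approximate within $2^{p(n)}$ for every polynomial $p$.

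### 1.3 Structure of the Article

Section 2 defines the classes and states the two structural theorems. Sections 3 and 4 treat consistent and inconsistent training sets. Section 5 gives examples and Section 6 concludes. The structural theorems are proved in the appendices.

## 2. Classes of Max-Sum Problems

### 2.1 Templates and Forms

**Definition 1** *A* pattern *is a pair $(f,\mathbf a)$ with $f\colon\mathcal Y^r\to\mathbb Q$ and $\mathbf a\in\mathcal Y^r$. A* template *$\Gamma$ is a finite set of patterns. A problem (1) with a labeling $\mathbf y$* conforms *to $\Gamma$ if $(f_e,\mathbf y_e)\in\Gamma$ for every term $e$.*

The template is fixed in all complexity statements. We adopt two conventions.

First, an object may be repeated in a term. Such a term is regarded as a function of fewer, distinct objects, and the resulting pattern is included in $\Gamma$.

Second, let $\mathcal A$ be the set of labels that occur in $\mathbf y$ for some conforming pair $(F,\mathbf y)$ in which $\mathbf y$ is the unique maximizer. No other label can occur in a training set that a classifier reproduces uniquely. We delete the patterns with $\mathbf a\notin\mathcal A^r$, which leaves $\mathcal A$ unchanged, and consider only training labelings with values in $\mathcal A$. We assume $\mathcal A\ne\emptyset$. Competing labelings may use all of $\mathcal Y$.

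It is convenient to measure quality relative to $\mathbf y$. We call $y_t$ the *type* of the object $t$, and at this object we write $0$ for the label $y_t$. Thus $\mathbf y$ becomes $\mathbf 0$. A labeling is *elementary* if it has exactly one nonzero label. We write $[t\mapsto c]$ for the elementary labeling with label $c$ at $t$.

The *deficit* of a pattern $(f,\mathbf a)$ is the function $f(\mathbf a)-f(\cdot)$. A *form* on a set of typed objects is a sum of deficits with nonnegative rational coefficients, in which every argument is an object of the appropriate type or the constant $0$. Forms are closed under nonnegative rational combinations, and under replacing objects by $0$ or by objects of the same type.

A form is *plain* if it contains no constants. Plain forms are exactly the functions $F(\mathbf y)-F(\cdot)$ of conforming pairs, and $\mathbf y$ is a maximizer exactly when this form is nonnegative. A form is *positive* if it is positive at every $\mathbf z\ne\mathbf 0$.

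**Lemma 1** *(i) For every type $a\in\mathcal A$ there is a form $u_a$ on one object with $u_a(c)\ge1$ for all $c\neq0$.*

*(ii) From a form $K$ one can compute in polynomial time plain forms $K'$ and $P$ on a common set of objects with the following properties. The form $P$ is positive and at most $1/2$. If $K\ge0$, then $K'$ is positive. Otherwise $K'$ takes a value at most $-1$.*

**Proof** By the definition of $\mathcal A$, there is a positive plain form $P_a$ with a distinguished object of type $a$. Scale it so that its nonzero values are at least $1$. Replacing its other objects by $0$ gives $u_a$.

To *attach* $P_a$ to an object means to add a fresh copy of $P_a$ whose distinguished object is the given one. Scale $K$ to have integer values. Replace every constant by a new object, and let $\Lambda$ be the sum of the maximal absolute values of the resulting terms. Attach the appropriate $\Lambda P_a$ to each new object. The resulting plain form $K''$ equals $K$ when all added objects have label $0$, and is nonnegative otherwise.

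Now attach a further copy of the appropriate $P_a$ to every object of $K''$. Let $P$ be the sum of these copies, scaled to be at most $1/2$, and put $K'=2(K''+P)$. ■

On any set of typed objects we denote by $U(\mathbf z)=\sum_t u_{y_t}(z_t)$ the positive form supplied by part (i).

### 2.2 Problems with a Trivial Equivalent

Let $K=\sum_eK_e$ be a form. We write $t\in e$ if $t$ is an object of the term $e$. A *relaxed labeling* consists of distributions $\beta_t$ on the labels of each object and $\beta_e$ on the labelings of each term, such that $\beta_t$ is the marginal of $\beta_e$ whenever $t\in e$. Its value is $\sum_e\mathbb E_{\beta_e}K_e$. By LP duality, the least value of a relaxed labeling equals

$$\max_{\boldsymbol\varphi}\Big[\sum_e\min_{\mathbf z_e}\Big(K_e(\mathbf z_e)-\sum_{t\in e}\varphi_{et}(z_t)\Big)+\sum_t\min_c\sum_{e\ni t}\varphi_{et}(c)\Big],\tag{2}$$

where the *potentials* may be normalized by $\varphi_{et}(0)=0$. Every minimum in (2) is then at most zero. Hence all relaxed labelings have nonnegative value if and only if there are potentials satisfying

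$$\varphi_{et}(0)=0,\qquad K_e(\mathbf z_e)\ge\sum_{t\in e}\varphi_{et}(z_t),\qquad\sum_{e\ni t}\varphi_{et}(c)\ge0\tag{3}$$

for all terms, objects and labels. In this case we say that $K$ has a *trivial equivalent* (Schlesinger, 1976; Werner, 2007). Summing the inequalities (3) shows that such a form is nonnegative.

### 2.3 Symmetrizable Templates

A *symmetric operation* $\gamma$ assigns to every type $a$ a map $\gamma_a\colon\mathcal Y^2\to\mathcal Y$ with $\gamma_a(b,b')=\gamma_a(b',b)$ and $\gamma_a(0,0)=0$. It is applied to two labelings object by object.

**Definition 2** *A template is* symmetrizable *if there are numbers $\omega(\gamma)\ge0$ and $\rho_a(b,b',c)=\rho_a(b',b,c)\ge0$, with $\rho_a(0,0,c)=0$, such that the deficit $K$ of every pattern satisfies*

$$\sum_\gamma\omega(\gamma)K\big(\gamma(\mathbf z,\mathbf z')\big)+\sum_t\sum_{c\ne0}\rho_{y_t}(z_t,z'_t,c)\,K([t\mapsto c])\le K(\mathbf z)+K(\mathbf z')\tag{4}$$

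*for all $\mathbf z,\mathbf z'$. Here $\gamma$ ranges over symmetric operations and $t$ over the arguments of $K$.*

This is a finite linear system in $(\omega,\rho)$, so symmetrizability is decidable. Inequality (4) is preserved by nonnegative combinations and by fixing an argument to $0$. If it holds for the patterns, it therefore holds for all forms.

Supermodularity is the case in which $\rho=0$ and $\omega$ gives weight one to the minimum and to the maximum. Definition 2 is weaker than the known condition for tractable inference in three respects: the operations depend on the true label, the total weight of $\omega$ is free, and elementary labelings may be split off.

**Theorem 1** *Let $\Gamma$ be a template.*

*(a) If $\Gamma$ is symmetrizable, then every nonnegative form has a trivial equivalent.*

*(b) Otherwise it is NP-complete to decide whether a form takes a negative value.*

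The proof is in Appendix A. By Lemma 1, part (b) also holds for plain forms, so it says that verifying the optimality of $\mathbf y$ is coNP-complete.

If $\mathcal A=\mathcal Y$ and every function is allowed with every pattern, this boundary agrees with that of Thapper and Živný (2016). For a general template, hardness of inference says nothing about hardness of verification. A reduction cannot force an object to take a wrong label, since $\mathbf 0$ always remains available. Our proof tunes a form until several nonzero labelings tie with $\mathbf 0$, and treats the tied labelings as new labels. One copy of this form then acts as a switch that turns a hard inference problem on.

### 2.4 Pairwise Templates with Arbitrary Unary Functions

Suppose that all functions of $\Gamma$ have at most two arguments, and that $\Gamma$ contains $(\pm[\![z=c]\!],a)$ for all $a,c\in\mathcal Y$. Here $[\![\cdot]\!]$ is the indicator of a statement. We call such a template *pairwise with arbitrary unary functions*.

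An *error* is a type together with a nonzero label. The *interaction* of a pairwise pattern is

$$I(b,b')=f(b,b')-f(b,0)-f(0,b')+f(0,0).$$

It is positive when two errors gain more together than separately. Join two errors, possibly equal, by an edge if their interaction is positive in some pattern. A *block* is a connected component of this graph that contains an edge.

**Theorem 2** *A pairwise template with arbitrary unary functions is symmetrizable if and only if every block $B$ has the following property. The errors of each type in $B$ can be totally ordered, with $0$ placed below them, so that the function of every pairwise pattern is supermodular when its arguments are restricted to $B\cup\{0\}$.*

The proof is in Appendix B. For an ordinary supermodular template, each block consists only of errors above the true label or only of errors below it.

## 3. Learning from a Consistent Training Set

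A *training set* consists of examples $j\in\mathcal J=\{1,\dots,m\}$. Example $j$ has a labeling $\mathbf y^j$ and functions $F^j_1,\dots,F^j_d$ such that every pair $(F^j_k,\mathbf y^j)$ conforms to $\Gamma$. We put

$$K^j(\mathbf z;\mathbf w)=F^j(\mathbf y^j;\mathbf w)-F^j(\mathbf z;\mathbf w).$$

The training set is *consistent* if some $\mathbf w\ge\mathbf 0$ makes every $\mathbf y^j$ the unique maximizer of $F^j(\cdot;\mathbf w)$.

**Problem 1** *(Learning from a consistent training set). Given a consistent training set, find such a vector $\mathbf w$.*

Franc and Savchynskyy (2008) enforce uniqueness by making the inequalities (3) strict at nonzero labelings. This can be infeasible even for a symmetrizable template (Section 5.3). We instead ask for trivial equivalents at $2d$ points around $\mathbf w$. Let $\mathbf e_k$ denote the $k$-th unit vector.

---

**Algorithm 1** Learning by trivial equivalents

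1: For every $j\in\mathcal J$, every $k\le d$ and both signs, write down the system (3) for $K^j(\cdot;\mathbf w\pm\mathbf e_k)$. Each system has its own potentials.

2: Add the constraints $w_k\ge1$ for all $k$.

3: Solve the resulting linear system in $\mathbf w$ and the potentials, and return $\mathbf w$.

---

**Theorem 3** *(a) If $\Gamma$ is symmetrizable, then Algorithm 1 solves Problem 1 in polynomial time.*

*(b) Otherwise Problem 1 has no polynomial-time algorithm unless P = NP. This holds even for $m=1$ and $d=2$, and even if the algorithm may return any nonzero $\mathbf w\ge\mathbf 0$ for which the training labeling is one of the maximizers.*

**Proof** (a) The linear system has polynomial size. Let $\mathbf w^*$ witness consistency. For large $N$, the vector $\mathbf w=N\mathbf w^*+\mathbf 1$ makes all the forms $K^j(\cdot;\mathbf w\pm\mathbf e_k)$ nonnegative. The system is therefore feasible by Theorem 1(a).

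Let $\mathbf w$ be any solution, and fix $j$ and $\mathbf z\ne\mathbf 0$. Write $K^j(\mathbf z;\mathbf w)=\langle\mathbf w,\boldsymbol\psi\rangle$. Consistency gives $\boldsymbol\psi\neq\mathbf 0$, and (3) gives $\langle\mathbf w\pm\mathbf e_k,\boldsymbol\psi\rangle\ge0$ for all $k$. Hence $\langle\mathbf w,\boldsymbol\psi\rangle\ge\max_k|\psi_k|>0$.

(b) A learner need not recognize inconsistent inputs, and we cannot test its output. We use it as a selector in the sense of Selman (1979).

Given forms $K_1,K_2$, construct $K'_1,P_1$ and $K'_2,P_2$ by Lemma 1 on disjoint sets of objects. Consider the single example whose form is

$$w_1(K'_1+P_2)+w_2(P_1+K'_2).\tag{5}$$

Suppose that $K_1\ge0$ and that $K_2$ takes a negative value. Then $\mathbf w=(1,0)$ makes (5) positive, so the example is consistent. Evaluate (5) at $\mathbf 0$ on the first set of objects and at a minimizer of $K'_2$ on the second. Every acceptable output must satisfy $w_1/2-w_2\ge0$, and so $w_2<w_1$. By symmetry, whenever exactly one of $K_1,K_2$ takes a negative value, the smaller weight identifies it.

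Now take a Boolean formula and substitute the two values for its first variable. By Theorem 1(b), we can map each of the two resulting formulas to a form that takes a negative value exactly when that formula is satisfiable. Run the learner on (5) for its polynomial time bound. Keep the formula with the smaller weight, choosing arbitrarily if the run does not single one out.

If the original formula is satisfiable, so is the one kept. Repeating this for all variables and evaluating the final assignment decides satisfiability in polynomial time. ■

## 4. Learning from an Inconsistent Training Set

Let $L(\mathbf z)$ be the Hamming loss, that is, the number of nonzero labels of $\mathbf z$. Let $n$ be the largest number of objects in an example.

**Problem 2** *(Learning from an inconsistent training set). Given a training set and a rational $C>0$, find $\mathbf w\ge\mathbf 0$ minimizing*

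$$Q(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cm\sum_{j\in\mathcal J}\xi_j(\mathbf w),\qquad\xi_j(\mathbf w)=\max_{\mathbf z}\big[L(\mathbf z)-K^j(\mathbf z;\mathbf w)\big].$$

The *hard-margin* version minimizes $\|\mathbf w\|$ subject to $\xi_j(\mathbf w)=0$ for all $j$. We say that $\Gamma$ *contains the Hamming loss* if $-L$ is a form on every set of typed objects. This holds, in particular, when arbitrary unary functions are allowed.

**Theorem 4** *Let $\Gamma$ contain the Hamming loss.*

*(a) If $\Gamma$ is symmetrizable, then the hard-margin problem can be solved exactly in polynomial time. One can also find in polynomial time a vector $\mathbf w\ge\mathbf 0$ with $Q(\mathbf w)\le\kappa n\min Q$, where $\kappa$ depends only on $\Gamma$.*

*(b) Otherwise, unless P = NP, there is no polynomial $p$ for which a polynomial-time algorithm guarantees $Q(\mathbf w)\le2^{p(n)}\min Q$.*

**Proof** (a) Let $-\bar\xi_j(\mathbf w)$ be the least value of a relaxed labeling for the form $K^j(\cdot;\mathbf w)-L$. Let $\kappa\ge1$ be the largest value of the functions $u_a$. Since $U\ge1$ at nonzero labelings, the form

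$$K^j(\cdot;\mathbf w)-L+\xi_j(\mathbf w)U$$

is nonnegative. By Theorem 1(a) it is also nonnegative at relaxed labelings, where $U$ has value at most $\kappa n$. Therefore

$$\xi_j(\mathbf w)\le\bar\xi_j(\mathbf w)\le\kappa n\,\xi_j(\mathbf w).$$

Let $\bar Q$ be $Q$ with $\bar\xi_j$ in place of $\xi_j$. By (2), minimizing $\bar Q$ is a convex quadratic program of polynomial size, which is solvable in polynomial time (Kozlov et al., 1979). Its solution has the required quality because $Q\le\bar Q\le\kappa nQ$. Moreover, $\xi_j$ and $\bar\xi_j$ have the same zeros, so the relaxed hard-margin program is exact.

(b) Consider the example (5) when exactly one of $K_1,K_2$ takes a negative value. Let $N$ be a common denominator of the values of all its terms. One of the vectors $(nN,0)$ and $(0,nN)$ has zero slack, so $\min Q\le(nN)^2/2$.

Choose $C>2^{p(n)}(nN)^2/2$, which requires only polynomially many bits. An approximate solution then has $\xi_1(\mathbf w)<1$. Since $L\ge1$ at nonzero labelings, it makes (5) positive. The proof of Theorem 3(b) now applies. ■

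## 5. Examples

### 5.1 Sudoku

Let $|\mathcal Y|\ge3$. Puzzles of the Sudoku kind on arbitrary graphs are described by clue patterns $([\![z=a]\!],a)$ and rule patterns $([\![z\ne z']\!],(a,a'))$ with $a\ne a'$. All deficits are nonnegative, so (4) holds with $\omega=\rho=0$. Learning is tractable, although inference includes graph colouring.

Now let the clues be unreliable, as with handwritten digits, so that arbitrary unary functions occur. In the original names of the labels, the errors $a\to b$ and $a'\to b'$ have interaction

$$[\![b=a']\!]+[\![b'=a]\!]-[\![b=b']\!].$$

For distinct $a,a',b$, both $a\to b$ and $a'\to b$ are joined to $b\to a$. They lie in one block and have interaction $-1$, whereas Theorem 2 requires nonnegative interactions within a block. Learning becomes NP-hard.

### 5.2 Image Segmentation

Take arbitrary unary functions, at least three labels, and the Potts pattern $([\![z=z']\!],(a,a))$. Its interaction is $1+[\![b=b']\!]$. Supermodularity with $0$ at the bottom would make this function nondecreasing in each argument, which no order achieves. Learning Potts classifiers is thus NP-hard, even when the training labeling is constant along all edges.

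For a tractable example, take $\mathcal Y=\{0,1\}$ with arbitrary unary functions, the smoothness pattern $([\![z=z']\!],(1,1))$ and the exclusion pattern $(-zz',(0,0))$. The error $1\to0$ forms a block and the error $0\to1$ lies in no block, so the template is symmetrizable. Inference at general weights includes the maximum weight independent set problem, but Algorithm 1 never has to solve it.

### 5.3 Strictly Trivial Equivalents Do Not Suffice

Let $\mathcal Y=\{-1,0,1\}$ and take the pattern $(-|z+z'|,(0,0))$. Its deficit is nonnegative, so the template is symmetrizable. On a triangle, $\mathbf 0$ is the unique maximizer. However, the relaxed labeling that gives probability $1/2$ to $(1,-1)$ and to $(-1,1)$ on every edge has value zero. The inequalities (3) therefore cannot be made strict.

## 6. Conclusions

We have classified discriminative learning for all finite templates. If the LP relaxation fails to certify even one optimal labeling that conforms to the template, then learning is NP-hard. If it never fails, one linear program learns the classifier, whatever the complexity of inference.

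The results concern the task of finding weights, on arbitrary neighbourhood structures and with finite-valued quality functions. They do not classify models with hard constraints, or learning under the additional promise of a large margin.

## Appendix A.

This appendix proves Theorem 1. We first recall the facts about inference that we need.

Let $\Delta$ be a finite set of rational-valued functions on powers of a finite set $Z$. A *$\Delta$-sum* is a nonnegative rational combination of these functions applied to variables, with repetitions allowed. A *$k$-ary fractional polymorphism* of $\Delta$ is a random map $\gamma\colon Z^k\to Z$ such that

$$\mathbb E\,f\big(\gamma(\mathbf x^1,\dots,\mathbf x^k)\big)\le\frac1k\sum_{i=1}^kf(\mathbf x^i)\tag{6}$$

for all $f\in\Delta$ and all argument tuples $\mathbf x^1,\dots,\mathbf x^k$, with $\gamma$ applied coordinatewise. It is *symmetric* if every map in its support is invariant under permuting the $k$ arguments.

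**Theorem 5** (Thapper and Živný, 2016; Kolmogorov et al., 2015) *If $\Delta$ has no binary symmetric fractional polymorphism, then it is NP-complete to decide whether a $\Delta$-sum takes a value below a given rational threshold. If it has one, then it has a symmetric fractional polymorphism of every arity $k\ge2$.*

These are Theorem 6 and Theorem 5 of the respective arXiv versions. The hardness is proved by gadget reductions from Max-Cut, which are many-one reductions between the threshold problems. The next lemma is a version of the standard passage to a core.

**Lemma 2** *Let $\Delta$ have a binary symmetric fractional polymorphism. Then there is a set $Z_0\subseteq Z$ such that, for every $k\ge2$, some $k$-ary symmetric fractional polymorphism takes values in $Z_0$ and satisfies $\gamma(s,\dots,s)=s$ for all $s\in Z_0$.*

**Proof** Let $Z_0$ be a smallest set such that every $\Delta$-sum has a minimizer with all coordinates in $Z_0$. There is a unary fractional polymorphism with values in $Z_0$. Otherwise Farkas' lemma would give a $\Delta$-sum, with variables indexed by $Z$, on which the identity assignment is better than every assignment in $Z_0$. By Theorem 5 and composition, we obtain a $k$-ary symmetric fractional polymorphism with values in $Z_0$.

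For $\gamma$ in its support, put $\hat\gamma(s)=\gamma(s,\dots,s)$ for $s\in Z_0$. By (6), $\hat\gamma$ maps minimizers to minimizers, so it permutes $Z_0$ by minimality. Again by (6), every $\hat\gamma$ maps the lowest level set of $f|_{Z_0}$ into itself, and hence onto itself. Induction over the level sets shows that $\hat\gamma$ preserves $f|_{Z_0}$ for every $f\in\Delta$. We may thus replace each $\gamma$ by $\hat\gamma^{-1}\circ\gamma$. ■

A permutation $\sigma$ of the objects acts on labelings by $(\sigma\mathbf z)_{\sigma v}=z_v$.

**Definition 3** *An* obstruction *is a form $K$ on a set $V$, together with a group $G$ of type-preserving permutations of $V$, such that*

1. *$K(\sigma\mathbf z)=K(\mathbf z)$ for all $\sigma\in G$ and all $\mathbf z$;*
2. *$K$ is nonnegative at all $G$-invariant labelings and all elementary labelings;*
3. *$K$ takes a negative value.*

Necessarily $|G|\ge2$. The next lemma uses the known interpretation of relaxed labelings through graph covers (see Ruozzi and Tatikonda, 2013).

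**Lemma 3** *If some nonnegative form has no trivial equivalent, then there is an obstruction.*

**Proof** Let $K\ge0$ be such a form on $\mathcal T$. It has a rational relaxed labeling $\beta$ of negative value. Let $N$ be a common denominator of $\beta$, and choose maps $p_t\colon\{1,\dots,N\}\to\mathcal Y$ with label frequencies $\beta_t$. Since the marginals agree, there are permutations $\pi_{et}\in S_N$ such that the $N$ tuples $(p_t(\pi_{et}(i)))_{t\in e}$ have frequencies $\beta_e$. On $\mathcal T\times S_N$, with types inherited from $\mathcal T$, define

$$\tilde K(\mathbf z)=\sum_e\sum_{\sigma\in S_N}K_e\big((z_{(t,\pi_{et}\sigma)})_{t\in e}\big).$$

This form is invariant under right multiplication in the second coordinate. An invariant labeling comes from a labeling of $\mathcal T$ and has $N!$ times its value. The object $(t,\pi)$ lies in exactly one copy of each term containing $t$, so $\tilde K([(t,\pi)\mapsto c])=K([t\mapsto c])\ge0$. Finally, the labeling $z_{(t,\pi)}=p_t(\pi(1))$ has $N!$ times the value of $\beta$, which is negative. ■

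**Lemma 4** *If $\Gamma$ is symmetrizable, then there is no obstruction with $|G|=2$. If $\Gamma$ is not symmetrizable, then there is an obstruction.*

**Proof** Consider an obstruction with $G=\{1,\sigma\}$ and $K(\mathbf z)<0$, and put $\mathbf z'=\sigma\mathbf z$. All labelings $\gamma(\mathbf z,\mathbf z')$ are invariant. The left side of (4) is thus nonnegative and its right side is negative. This proves the first assertion.

Now suppose that (4) is infeasible. Index its inequalities by $\iota=(h,\mathbf a,\mathbf z,\mathbf z')$, where $h$ is the deficit of a pattern with types $\mathbf a$. Farkas' lemma gives rational multipliers $\lambda_\iota\ge0$ such that, in the combined inequality, every unknown has a nonnegative coefficient and the right side is negative.

Let $R$ be the largest arity in $\Gamma$. Take objects $(a,b,b',k)$ of type $a$, with $(b,b')\ne(0,0)$ and $k\in\mathbb Z_R$. The group $G=\mathbb Z_2\times\mathbb Z_R$ acts by exchanging $b,b'$ and shifting $k$. Let $K_0$ have one term $\lambda_\iota h$ for each $\iota$. Its $i$-th argument is $(a_i,z_i,z'_i,i)$, or the constant $0$ if $z_i=z'_i=0$. The objects of each term are distinct. Put $K(\mathbf x)=\sum_{\sigma\in G}K_0(\sigma\mathbf x)$, which is an invariant form.

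The invariant labelings are those given by $(a,b,b',k)\mapsto\gamma_a(b,b')$ for a symmetric operation $\gamma$. The value of $K$ there is $|G|$ times the coefficient of $\omega(\gamma)$.

For $v=(a,b,b',k)$, the value $K([v\mapsto c])$ is a positive multiple of the sum of $K_0([v'\mapsto c])$ over the orbit of $v$. This sum is the coefficient of $\rho_a(b,b',c)$.

At the labeling $(a,b,b',k)\mapsto b$, the value of $K$ is $R$ times the right side of the combined inequality. So $(K,G)$ is an obstruction. ■

In Lemmas 5 to 8 we fix an obstruction $(K,G)$ on a set $V$. For $S\subseteq V$, let $\mathbf z^S$ agree with $\mathbf z$ on $S$ and be zero elsewhere.

**Lemma 5** *There is a $G$-invariant form $H\ge0$ on $V$ with the following properties.*

1. *$H$ vanishes at some nonzero labeling.*
2. *$H$ is positive at all elementary labelings and all nonzero invariant labelings.*
3. *For $\mu(\mathbf z)=\sum_{S\subseteq V}H(\mathbf z^S)$, the function $MH-\mu$ is a form for all large rational $M$.*

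**Proof** Put

$$H(\mathbf z)=K(\mathbf z)+\varepsilon\sum_{S\subseteq V}K(\mathbf z^S)+\lambda U(\mathbf z).$$

Choose first a small rational $\lambda>0$ and then a small rational $\varepsilon>0$, so that property 2 holds and $H$ still takes a negative value. Now increase $\lambda$ to the least value for which $H\ge0$. This value is rational, property 2 persists, and property 1 holds. Counting the pairs of sets with a given intersection gives

$$\mu(\mathbf z)=\sum_{S\subseteq V}\big(1+\varepsilon3^{|V\setminus S|}\big)K(\mathbf z^S)+\lambda2^{|V|-1}U(\mathbf z).$$

Every form on the right occurs in $H$ with a positive coefficient, which proves property 3. ■

Let $Z$ be the set of zeros of $H$. We now regard its elements as labels and write them as $s,t,\tau$, with $0$ for the zero labeling. The group $G$ acts on $Z$. The function $\mu$ is invariant, and property 2 gives $\mu(s)>0$ for $s\ne0$.

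Call a function on $Z^k$ *realizable* if it is the restriction of a form on $k$ disjoint copies of $V$. Realizable functions are closed under nonnegative rational combinations, identification of variables, and substitution of $\sigma s$ for $s$. By property 3, both $\mu$ and $-\mu$ are realizable.

We need three further realizable functions. The first is

$$D(s,t)=\sum_{S\subseteq V}H(s\text{ on }S,\ t\text{ on }V\setminus S).$$

It is symmetric and nonnegative, with $D(s,s)=0$ and $D(s,0)=\mu(s)$. The second is

$$\ell(s,t)=D(s,t)-\mu(s)+B\mu(t).$$

Since $\ell(s,0)=0$, we can fix $B>0$ so large that $\ell\ge0$.

The third has a variable $t_\sigma$ for every $\sigma\in G$. For a map $\pi\colon V\to G$, let $\mathbf t^\pi$ be the labeling whose label at $v$ is the label of $t_{\pi(v)}$ at the object $\pi(v)v$. Put

$$W(\mathbf t)=\sum_{\pi\colon V\to G}H(\mathbf t^\pi)\ge0.$$

This function satisfies

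$$W\big((\sigma s)_{\sigma\in G}\big)=0\quad\text{for all }s\in Z,\qquad W(r,\dots,r)>0\quad\text{for all }r\in Z\setminus\{0\}.\tag{7}$$

In the first case, every $\mathbf t^\pi$ equals $s$. In the second, choose one representative in every orbit of $V$, at least one of them having a nonzero label in $r$. Let $\pi(v)$ move $v$ to its representative. Then $\mathbf t^\pi$ is invariant and nonzero, so $H(\mathbf t^\pi)>0$.

The next lemma constructs the switch. Call a realizable function $\Phi(\tau,\mathbf s)$ *admissible* if $\Phi(0,\mathbf s)\ge0$ for all $\mathbf s$, and define

$$\Phi^*(\tau)=\min_{\mathbf s}\Phi(\tau,\mathbf s)/\mu(\tau),\qquad\tau\in Z\setminus\{0\}.$$

**Lemma 6** *There is an admissible $\Phi_0$ such that $\Phi_0^*\ge0$, the zero set $Z_1$ of $\Phi_0^*$ is nonempty, and $\Phi^*$ is constant on $Z_1$ for every admissible $\Phi$.*

**Proof** Choose an admissible $\Phi_0$ for which the set $Z_1$ of minimizers of $\Phi_0^*$ has least cardinality. Adding a multiple of $\mu(\tau)$, of either sign, makes the minimum zero.

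Let $\Phi$ be admissible, and give $\Phi_0$ and $\Phi$ disjoint variables apart from $\tau$. Then $\Phi_0+\varepsilon\Phi$ is admissible and $(\Phi_0+\varepsilon\Phi)^*=\Phi_0^*+\varepsilon\Phi^*$. For small $\varepsilon>0$, the minimizers of this function are the minimizers of $\Phi^*$ within $Z_1$. By the choice of $\Phi_0$, they make up all of $Z_1$. ■

Fix $\tau_0\in Z_1$. Let $\Delta$ consist of the nonnegative functions

$$\mu(s),\qquad D(s,\tau_0),\qquad D(s,\sigma t)\ \ (\sigma\in G),\qquad\ell(s,t),\qquad W(\mathbf t).$$

**Lemma 7** *The set $\Delta$ has no binary symmetric fractional polymorphism.*

**Proof** Suppose it has one, and take the set $Z_0$ and the polymorphisms of Lemma 2. Inequality (6) for $D(\cdot,\tau_0)$ gives $D(\gamma(\tau_0,\tau_0),\tau_0)=0$. Since $D(0,\tau_0)>0$, the set $Z_0$ has a nonzero element. Put

$$\delta(s)=\frac1{|G|}\sum_{\sigma\in G}D(s,\sigma s).$$

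Among the nonzero elements of $Z_0$ with least $\mu$, choose $z$ with least $\delta$. We derive two incompatible bounds on $\delta(z)$.

*Upper bound.* Let $r=\gamma(0,z)=\gamma(z,0)$, where $\gamma$ is the binary polymorphism. Apply (6) to $\mu$ with the arguments $0,z$, and to $D$ with the tuples $(0,z),(z,z)$. This gives

$$\mathbb E\,\mu(r)\le\mu(z)/2,\qquad\mathbb E\,D(r,z)\le\mu(z)/2.$$

Since $r\in Z_0$, the first inequality implies $\Pr(r\ne0)\le1/2$. The second implies $\Pr(r=0)\le1/2$. Both probabilities therefore equal $1/2$, and $\mu(r)=\mu(z)$ whenever $r\ne0$. By the choice of $z$, we have $\mathbb E\,\delta(r)\ge\delta(z)/2$.

Next apply (6) to $D(s,\sigma t)$ with the tuples $(0,z),(z,0)$. We get $\mathbb E\,D(r,\sigma r)\le\mu(z)$ for every $\sigma$, and the left side vanishes for $\sigma=1$. Hence $\mathbb E\,\delta(r)<\mu(z)$, and

$$\delta(z)<2\mu(z).\tag{8}$$

*Lower bound.* Now let $\gamma$ be the polymorphism of arity $|G|$, and put $r=\gamma((\eta z)_{\eta\in G})$. By (7), $W$ vanishes on each of the $|G|$ tuples $(\sigma\eta z)_{\sigma\in G}$, $\eta\in G$. In every coordinate $\sigma$, these tuples list the elements $\eta z$ in some order. By symmetry, $\gamma$ maps them to $(r,\dots,r)$. Thus (6) and (7) force $r=0$.

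It follows that $\gamma$ maps the tuples $(\eta z,z)$, $\eta\in G$, to $(0,z)$. Inequality (6) for $\ell$ reads

$$\mu(z)+B\mu(z)\le\delta(z)-\mu(z)+B\mu(z),$$

which contradicts (8). ■

**Lemma 8** *If there is an obstruction, then it is NP-hard to decide whether a form takes a negative value, and there is an obstruction with a group of order two.*

**Proof** Let $E(\mathbf s)$ be a $\Delta$-sum and let $\theta\ge0$ be rational. Replacing the constant $\tau_0$ in $E$ by a variable $\tau$ gives a nonnegative realizable function $\Phi(\tau,\mathbf s)$, which is admissible. With separate variables $\mathbf s'$ for $\Phi_0$, define

$$\Xi(\tau,\mathbf s',\mathbf s)=M\Phi_0(\tau,\mathbf s')+\Phi(\tau,\mathbf s)-\theta\,\frac{\mu(\tau)}{\mu(\tau_0)}.$$

Choose $M\ge0$ so that $M\Phi_0^*(\tau)\ge\theta/\mu(\tau_0)$ for all nonzero $\tau\notin Z_1$. Then $\Xi\ge0$ whenever $\tau\notin Z_1$, including $\tau=0$. For $\tau\in Z_1$, Lemma 6 gives

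$$\min_{\mathbf s',\mathbf s}\Xi=\frac{\mu(\tau)}{\mu(\tau_0)}\,(\min E-\theta).$$

So $\Xi$ takes a negative value exactly when $\min E<\theta$.

Realize $\Xi$ by a form, and add a large multiple of $H$ on every copy of $V$. The resulting form $\hat\Xi$ equals $\Xi$ when all copies are labeled by elements of $Z$, and is positive otherwise. Only finitely many fixed functions have to be realized. The multiple of $H$ need only exceed the sum of the maximal absolute values of the terms, divided by the least positive value of $H$. Thus $\hat\Xi$ is computable from $(E,\theta)$ in polynomial time. Lemma 7 and Theorem 5 give the first assertion.

For the second, Lemma 7 and Farkas' lemma give rational multipliers $\lambda(f,\mathbf x,\mathbf x')\ge0$ such that

$$2\sum\lambda(f,\mathbf x,\mathbf x')\,f(\gamma(\mathbf x,\mathbf x'))>\sum\lambda(f,\mathbf x,\mathbf x')\,\big(f(\mathbf x)+f(\mathbf x')\big)$$

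for every symmetric map $\gamma\colon Z^2\to Z$. Take variables $s_{pq}$, $(p,q)\in Z^2$, and put

$$E(\mathbf s)=\sum\lambda(f,\mathbf x,\mathbf x')\Big[f\big((s_{x_ix'_i})_i\big)+f\big((s_{x'_ix_i})_i\big)\Big].$$

The exchange $s_{pq}\leftrightarrow s_{qp}$ permutes the terms of $E$. Let $\theta$ be the minimum of $E$ over the assignments invariant under this exchange. The assignment $s_{pq}=p$ shows that $\min E<\theta$, so $\Xi$ takes a negative value.

Let the exchange fix $\tau$ and $\mathbf s'$. Then it preserves $\Xi$. Identifying $s_{pq}$ with $s_{qp}$ turns $E$ into a $\Delta$-sum with minimum $\theta$, so the first part of the proof shows that $\Xi\ge0$ at invariant assignments.

Average $\hat\Xi$ with its image under the exchange. The result is an invariant form that takes a negative value and is nonnegative at invariant labelings. It is positive at elementary labelings, since these label one copy of $V$ outside $Z$. It is the required obstruction. ■

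**Proof of Theorem 1:** If $\Gamma$ is symmetrizable, then Lemmas 4 and 8 show that there is no obstruction. By Lemma 3, every nonnegative form has a trivial equivalent. If $\Gamma$ is not symmetrizable, then Lemma 4 gives an obstruction and Lemma 8 gives NP-hardness. Membership in NP is clear. ■

## Appendix B.

**Proof of Theorem 2:** Unary indicators occur with both signs. For the unary patterns, (4) is therefore equivalent to

$$\omega\{\gamma:\gamma_a(b,b')=c\}+\rho_a(b,b',c)=[\![b=c]\!]+[\![b'=c]\!],\qquad c\ne0.\tag{9}$$

A pairwise deficit equals a sum of two unary functions minus $I$, and $I$ vanishes at elementary labelings. Given (9), inequality (4) for a pairwise pattern is thus equivalent to

$$\sum_\gamma\omega(\gamma)I\big(\gamma(\mathbf z,\mathbf z')\big)\ge I(\mathbf z)+I(\mathbf z').\tag{10}$$

Also, $f$ is supermodular on given ordered sets if and only if $I$ is.

*Sufficiency.* For a block $B$, let $p_B$ keep the errors in $B$ and send all other labels to $0$. For every block, give weight one to each of the operations $\min(p_Bb,p_Bb')$ and $\max(p_Bb,p_Bb')$. Put $\rho_a(b,b',c)=[\![b=c]\!]+[\![b'=c]\!]$ if the error $c$ lies in no block, and $\rho_a(b,b',c)=0$ otherwise. Then (9) holds.

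Positive interactions occur only within blocks, so $I(\mathbf z)\le\sum_BI(p_B\mathbf z)$. Supermodularity on each block now gives (10).

*Necessity.* We consider only operations of positive weight and omit types from the notation. By (9), $\gamma(b,c)\in\{b,c,0\}$. Moreover, for an error $b$ and $c\ne b$, the operations with $\gamma(b,c)=b$ have total weight at most one.

Let $\Omega_b=\{\gamma:\gamma(b,0)=b\}$. Inequality (10) for $\mathbf z=(b,b')$ and $\mathbf z'=(0,0)$ reads

$$\omega(\Omega_b\cap\Omega_{b'})\,I(b,b')\ge I(b,b').$$

If $I(b,b')>0$, then $\Omega_b=\Omega_{b'}$ and this set has weight one. All errors of a block $B$ therefore share one set $\Omega$ of weight one. Taking $\mathbf z=(b,0)$ and $\mathbf z'=(0,b')$ in (10) gives $I(b,b')\ge0$ for all $b,b'\in B$.

Let $b,c\in B$ be distinct errors of the same type. Write $b\succ c$ if $I(b,b')>I(c,b')$ for some pattern and some $b'\in B$, or if the same holds in the second argument. Inequality (10) for $\mathbf z=(b,b')$ and $\mathbf z'=(c,0)$ then forces $\gamma(b,c)=b$ for all $\gamma\in\Omega$. By the bound on the weight,

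$$b\succ c\quad\Longrightarrow\quad\{\gamma:\gamma(b,c)=b\}=\Omega.\tag{11}$$

In particular, $b\succ c$ excludes $c\succ b$. The vectors of interactions with $B$ of any two errors of one type in $B$ are thus comparable coordinatewise. Order the errors by these vectors, breaking ties arbitrarily, and put $0$ at the bottom. Every $I$ is then nondecreasing in each argument on $B\cup\{0\}$.

It remains to prove, for $b>c$ and $b'>c'$ in these orders, that

$$I(b,b')+I(c,c')\ge I(b,c')+I(c,b').$$

If $c=0$ or $c'=0$, this is monotonicity. If $b,c$ or $b',c'$ have equal vectors, it is an equality.

Otherwise $b\succ c$ and $b'\succ c'$. Apply (10) with $\mathbf z=(b,c')$ and $\mathbf z'=(c,b')$. By (11), the operations in $\Omega$ contribute $I(b,b')$. Every other operation returns $(c,c')$ or a pair containing $0$, and those returning $(c,c')$ have total weight at most one. Since $I(c,c')\ge0$, the left side of (10) is at most $I(b,b')+I(c,c')$, as required. ■
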